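# The worst-case cost of Khatri–Rao subspace identification beyond 2N−2 sources

Claude

*Autonomous unpublished manuscript*

**Abstract.** The Khatri–Rao (KR) subspace criterion of Lee, Ma, Fu, Chan and Chi identifies every $N\times K$ mixing matrix of full Kruskal rank when $K\le 2N-2$. This paper studies the running time needed when $K=2N-2+s$. The data are exact and rational, the Kruskal rank is full, and the criterion is promised to have no false solutions. We construct mixtures in which all but $h$ columns are known, while finding one more solves a hard partition problem. Under the randomized exponential time hypothesis, they exclude every algorithm that misses fewer than $h$ columns in time $2^{o(\min\{\sqrt s,\,s/h\})}$, up to polynomial factors. Two randomized algorithms complement this bound. One misses fewer than $h\le N$ columns in time $2^{O((1+s/h)\log^2K)}$. The other finds all columns in time $2^{O(\sqrt s)}$, provided that they are nondegenerate solutions of the criterion. Under these assumptions, complete identification takes polynomial time up to $2N+O(\log^2N)$ sources and not with $2N+\omega(\log^2N)$ sources, whereas most columns can be found in quasi-polynomial time for any $K=O(N)$.

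*Keywords:* Khatri–Rao subspace; blind identification; Kruskal rank; computational complexity

## 1. Introduction

This paper concerns blind identification of underdetermined mixtures of quasi-stationary sources. The data are local covariances

$$R_m=A\,\mathrm{Diag}(d_m)A^H,\qquad m=1,\dots,M,\tag{1}$$

and the unknown is $A=[a_1,\dots,a_K]\in\mathbb C^{N\times K}$. Lee et al. [1] find one column at a time, by searching the span of the $R_m$ for a matrix $aa^H$. They prove that this criterion is exact for all $A$ of full Kruskal rank if and only if $K\le2N-2$. They also note that assembling the separate columns into a complete answer is a difficulty of its own. Many mixtures remain identifiable beyond $2N-2$, so one may ask how far efficient identification extends once identifiability is granted.

Three groups of earlier results bear on this question. The first gives algorithms in Kruskal's range [2], which here is $K\le2N-2$. The rank-one formulation appears in [3], and algebraic algorithms in [4,5]. Sivan [6] recently obtained a polynomial-time algorithm under Kruskal's general condition and its Lovitz–Petrov extension. In the present model, both conditions stop at $2N-2$.

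The second group reaches larger $K$ under additional rank conditions [4,7,8]. For generic factors, Johnston, Lovitz and Vijayaraghavan [9] prove that a number of components quadratic in $N$ can be recovered. These guarantees do not cover every identifiable mixture.

The third group treats unrestricted inputs. Tensor rank is NP-hard [10], as is finding a rank-one matrix in a subspace [11]. Those results do not assume full Kruskal rank. A rank-$K$ decomposition can be computed in time $2^{K^{O(1)}}$ times a polynomial [12], and an approximately rank-one element of a subspace can be found in time $2^{\tilde O(\sqrt N)}$ at fixed accuracy [13].

We measure the cost in terms of the excess $s=K-(2N-2)$, and require that fewer than $h$ columns be missed. Under the assumptions of Section 2, we obtain the following exponents of the running time, with polynomial factors omitted. The lower bounds assume the randomized exponential time hypothesis.

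| Task | Impossible | Achieved |
|---|---|---|
| Find all columns | $o(\sqrt s)$ | $O(\sqrt s)$ |
| Miss fewer than $h\le N$ columns | $o(\min\{\sqrt s,s/h\})$ | $O(\min\{\sqrt s,(1+s/h)\log^2K\})$ |

In particular, the assembly difficulty noted in [1] is inherent. For $K\le(2+\epsilon)N$, most columns can be found in quasi-polynomial time. Yet finding the last column is NP-hard under randomized reductions, even when all the others are given.

Section 2 formulates the problem. Section 3 presents the lower bounds, with the construction in Appendix A. Sections 4 and 5 give the algorithms for partial and complete identification, and Section 6 concludes.

*Notation:* $\mathcal R(X)$ is the range of $X$, $a^*$ is the complex conjugate of $a$, and $u\circ v=uv^T+vu^T$. The space of complex polynomials of degree at most $j$ is $\mathcal P_j$. Spans are over $\mathbb C$. A vector $\phi$ *annihilates* $a$ if $\phi^Ta=0$.

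## 2. Background

### 2.1. Covariance model and assumptions

Throughout, $N\ge3$ and $K=2N-2+s$ with $s\ge1$. The vectors $d_m$ are nonnegative. We keep the two algebraic assumptions of [1].

**(C1)** Any $N$ columns of $A$ are linearly independent.

**(C2)** $\Psi=[d_1,\dots,d_M]^T$ has full column rank.

By (C2), the data determine the KR subspace, which we write in matrix form:

$$\mathcal S=\mathrm{span}\{R_m\}=\mathrm{span}\{a_ka_k^H\}.$$

Let $\Pi_k$ be the orthogonal projector onto $a_k^\perp$. Two further conditions say that the criterion is well posed.

**(C3)** If $aa^H\in\mathcal S$, then $a$ is a multiple of some $a_k$.

**(C4)** For each $k$, the matrices $\Pi_ka_ja_j^H\Pi_k$, $j\ne k$, are linearly independent.

Equivalently, (C4) says that the $a_ja_j^H$ are independent, and that $X\in\mathcal S$ and $\Pi_kX\Pi_k=0$ force $X$ to be a multiple of $a_ka_k^H$. Thus each column is a nondegenerate solution. In the range $K\le2N-2$, both conditions follow from (C1), by Theorem 1 and Fact 1 of [1].

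### 2.2. Computational model

The input consists of $K$, matrices $R_m$ with rational real and imaginary parts, and an integer $B$. Both $K$ and $B$ are written in unary. It is promised that (1) holds for an $A$ with Gaussian integer entries of modulus at most $2^B$. The input length is $\ell$, and time is counted in bit operations.

**Problem ID($h$).** Output, up to scaling, more than $K-h$ distinct columns of $A$.

Complete identification is ID(1). Algorithms may be randomized, with success probability at least $2/3$.

The randomized exponential time hypothesis (rETH) asserts that 3-SAT requires exponential time in the number of variables, even for randomized algorithms. By the sparsification lemma [14], it gives a constant $c>0$ such that formulas with $n_v$ variables and $n_c$ clauses cannot be decided in time $O(2^{c(n_v+n_c)})$.

### 2.3. Polynomial system solvers

We use two known solvers.

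**Fact 1** [15, Theorem 13.22]. Given $p$ polynomials of degree at most $d$ in $k$ real variables, with $b$-bit integer coefficients, one can compute a point in every connected component of every realizable sign condition in time $(pd)^{O(k)}b^{O(1)}$.

**Fact 2** ([16]; see [17] for finite fields). Let $f_1,\dots,f_\nu,g\in\mathbb F_q[z_1,\dots,z_\nu]$ have degree at most $d$ and be given by an arithmetic circuit of size $L$. Suppose that, for every $i$, the polynomials $f_1,\dots,f_i$ generate a radical ideal of codimension $i$ on $\{g\ne0\}$, and that the closure of $\{f_1=\dots=f_i=0,\ g\neq0\}$ has degree at most $\delta$. If $q$ exceeds a fixed polynomial in $\nu,d,\delta$, then a bounded-error randomized algorithm solves $f_1=\dots=f_\nu=0$, $g\ne0$ in time $(L\nu d\delta\log q)^{O(1)}$.

Both solvers describe points through univariate polynomials. Factoring these extracts the points with coordinates in $\mathbb Q$ or $\mathbb F_q$, within the same time bounds.

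## 3. Lower bounds

The following theorem hides the solution of a partition problem in a prescribed number of columns.

**Theorem 1.** *Let $n\ge3$, $h\ge1$ and $N\ge5n(n+h)$, and let $w\in\mathbb Z^n$ have $w_2\ne0$. In randomized time polynomial in $N$ and the length of $w$, one can construct real data $R_1,\dots,R_K$ and real vectors $a_1,\dots,a_{K-h}$, with*

$$1\le s\le6n(n+h),$$

*that have the following property. Suppose that exactly one $x\in\{\pm1\}^n$ satisfies $x_1=1$ and $w^Tx=0$. Then, with probability at least $0.99$, the data form a valid input whose mixing matrix is real and which satisfies (C1)–(C4). Its first $K-h$ columns are the constructed vectors, up to scaling. Each of the other $h$ columns contains $x$ in $n$ fixed coordinates.*

The proof is in Appendix A. Its main obstacle is (C1), which rules out placing a small hard instance beside an easy one in a block-diagonal mixture. We instead take the known columns on a projected Vandermonde curve. Long linear combinations of their covariances then cancel outside a small block, and leave a prescribed subspace inside it.

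**Corollary 1.** *Consider real instances satisfying (C1)–(C4), with $K-h$ columns supplied to the algorithm.*

*(a) Under rETH, ID($h$) cannot be solved in time $2^{o(\min\{\sqrt s,s/h\})}\ell^{O(1)}$. This holds for $h=1$, and also along $h=s^{\eta+o(1)}$ for each rational $\eta\in(0,1)$.*

*(b) Under rETH, if $\sigma(N)/\log^2N\to\infty$, then ID(1) with $s\le\sigma(N)$ has no polynomial-time algorithm.*

*(c) Unless NP = RP, ID(1) with $s\le N^\epsilon$ has no polynomial-time algorithm for any fixed $\epsilon>0$.*

**Proof.** Take a 3-SAT formula and put $n=1+n_v+2n_c$. For each clause, require its three literals to sum to $1+\xi'+\xi''$, where $\xi',\xi''$ are new binary variables. This gives linear equations in $\xi\in\{0,1\}^{n-1}$ that are solvable exactly when the formula is satisfiable.

Draw $\omega$ uniformly from $\{1,\dots,2n\}^{n-1}$. If solutions exist, then with probability at least $1/2$ exactly one minimizes $\omega^T\xi$, by the isolation lemma [18]. For each $t=0,\dots,2n^2$, add the equation $\omega^T\xi=t$.

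Combine the equations, using successive powers of $4n^2+1$ as multipliers and multiplier 1 for the added equation. No equation can be violated by more than $2n^2$. Hence the result $\sum_jW_j\xi_j=W_0$ has the same binary solutions as the system. Also $W_j\equiv\omega_j$ modulo $4n^2+1$, so $W_j\ne0$ for $j\ge1$. Setting

$$x=(1,2\xi_1-1,\dots,2\xi_{n-1}-1)^T,\qquad w_1=\sum_{j\ge1}W_j-2W_0,\qquad w_{j+1}=W_j$$

turns this equation into $w^Tx=0$.

Apply Theorem 1 and run the supposed algorithm with a time limit. Any $K-h+1$ columns include one that reveals $x$, and candidates can be checked. This decides satisfiability with one-sided error and constant success probability.

For (a), take $h=\lceil n^\kappa\rceil$ and $N=5n(n+h)$. Then $\min\{\sqrt s,s/h\}\le12n$, so the total time is $2^{o(n)}$. The construction has $s=\Theta(n(n+h))$, and rational $\kappa\ge0$ gives all the stated regimes.

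For (b), take $h=1$ and $N=\lceil2^{\epsilon n}\rceil$. Then $s\le\sigma(N)$ for large $n$, and the total time is $2^{O(\epsilon n)}$ with $\epsilon$ arbitrarily small. For (c), take $h=1$ and $N$ a sufficiently large power of $n$. □

## 4. Column-decoupled identification

### 4.1. Recovering most columns

The columns that are expensive to find can never be numerous.

**Theorem 2.** *Assume (C1)–(C3). For $1\le h\le N$, ID($h$) can be solved in randomized time $2^{O((1+s/h)\log^2K)}\ell^{O(1)}$.*

For example, if $K\le N(\log N)^{O(1)}$, then all but $N/\log N$ columns can be found in quasi-polynomial time. The proof, completed in Section 4.2, confines the difficult columns to a small subspace. That subspace is chosen like the shrunk subspaces of noncommutative rank theory [19].

For a subspace $U\subseteq\mathbb C^N$, write $\mathcal S(U)=\{X\in\mathcal S:\mathcal R(X)\subseteq U\}$. Put

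$$\tau=\lceil s/h\rceil+2,\qquad r=\lceil(\tau+1)\ln K\rceil+1,$$

and let $U_*$ maximize $\dim\mathcal S(U)-\tau\dim U$. The algorithm does not need to compute $U_*$.

**Lemma 1.** *$U_*$ contains fewer than $h$ columns of $A$.*

**Proof.** The maximum is nonnegative and $K<\tau N$, so $e=\dim U_*<N$. By (C1), the number $b$ of columns in $U_*$ is at most $e$.

Let bars denote reduction modulo $U_*$. Consider a nonzero relation $\sum\alpha_j\bar a_ja_j^H=0$ among the other $K-b$ columns, with $p$ nonzero coefficients. By Sylvester's rank inequality, the ranks of the participating $\bar a_j$ and of the participating $a_j$ sum to at most $p$. The first rank is positive and the second is $\min\{p,N\}$, so $p>N$. The ranks are therefore $N-e$ and $N$, which gives $p\ge2N-e$.

A space of relations of dimension $z\ge1$ contains a nonzero relation with at least $z-1$ zero coefficients. Hence $z\le K-b-(2N-e)+1$. Whether or not relations exist, it follows that $\dim\mathcal S(U_*)\le e+s$. Thus $\tau e\le e+s$, and $b\le s/(\tau-1)<h$. □

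Fix a column $a_k\notin U_*$. For $v_1,\dots,v_r\in a_k^\perp$, define

$$M_j:\mathcal S\to(\mathbb C^N)^j,\qquad X\mapsto(Xv_1,\dots,Xv_j).$$

Call the tuple *generic* if each $M_j$ has the largest rank possible for vectors in $a_k^\perp$. The left kernel of $M_j$ consists of the tuples $\phi=(\phi_1,\dots,\phi_j)$ with $\sum_i\phi_i^TXv_i=0$ for all $X\in\mathcal S$.

**Lemma 2.** *For a generic tuple there is $j\le r$ such that the bilinear map $(\phi,X)\mapsto\phi_j^TX$, restricted to the left kernel and the kernel of $M_j$, is nonzero and takes its values in $\mathbb Ca_k^H$.*

**Proof.** Put $\mathcal S_0=\mathcal S$, $\mathcal S_j=\ker M_j$ and $Y_j=\{Xv_j:X\in\mathcal S_{j-1}\}$. We first use an argument of Flanders [20] to show that

$$Xv\in Y_j\qquad(X\in\mathcal S_j,\ v\in a_k^\perp).\tag{2}$$

Choose $X_i\in\mathcal S_{j-1}$ so that the $X_iv_j$ form a basis of $Y_j$. If (2) failed, the vectors $X_i(v_j+\epsilon v)$ and $X(v_j+\epsilon v)=\epsilon Xv$ would be independent for small $\epsilon\ne0$. Replacing $v_j$ by $v_j+\epsilon v$ would then increase the rank of $M_j$, a contradiction.

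Next, suppose that $\mathcal S_j\subseteq\mathcal S(Y_j)$ for all $1\le j\le r$. Reduce ranges modulo $U_*$, and put $z_j=\dim\bar{\mathcal S}_j$. By the choice of $U_*$,

$$z_j\le\dim\mathcal S(U_*+Y_j)-\dim\mathcal S(U_*)\le\tau\dim\bar Y_j.$$

Evaluation at $v_j$ maps $\bar{\mathcal S}_{j-1}$ onto $\bar Y_j$ and vanishes on $\bar{\mathcal S}_j$. Therefore $z_j\le\tau(z_{j-1}-z_j)$, and

$$z_r\le K\left(1-\frac1{\tau+1}\right)^r<1.$$

But $a_ka_k^H\in\mathcal S_r$ is nonzero modulo $U_*$. Hence, for some $j$, some $X\in\mathcal S_j$ has $\mathcal R(X)\not\subseteq Y_j$.

A vector $\phi_j$ is the last component of an element of the left kernel exactly when the functional $X\mapsto\phi_j^TXv_j$ vanishes on $\mathcal S_{j-1}$. This means that $\phi_j$ annihilates $Y_j$. The bilinear map is consequently nonzero. By (2), its values vanish on $a_k^\perp$. □

### 4.2. The algorithm

Lemma 2 recovers a column from $r$ vectors orthogonal to it. Each of these can be described by one unknown complex number. In Algorithm 1, all random entries are independent and uniform in $\{1,\dots,400rK^2\}$.

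**Algorithm 1.** Partial identification.

1. Choose a basis of $\mathcal S$ among the $R_m$, and write $X(\alpha)$ for the matrix with coordinates $\alpha$. Draw $\omega_0,\dots,\omega_r\in\mathbb Z^N$ and put $v_i(t)=\omega_i-t_i\omega_0$.
2. For each $1\le j\le r$ and $1\le\rho\le K$, carry out steps 3 and 4. Let $M(t)$ be the matrix of $X\mapsto(Xv_1(t),\dots,Xv_j(t))$.
3. Draw vectors $\alpha_0,\phi^0$ and matrices $E,F$ such that $EMF$ is $\rho\times\rho$. Form the polynomials
$$\Delta=\det(EMF),\qquad\Gamma=F\,\mathrm{adj}(EMF)E,$$
$$\alpha=(\Delta I-\Gamma M)\alpha_0,\qquad\phi^T=(\phi^0)^T(\Delta I-M\Gamma),\qquad y=\phi_j^TX(\alpha).$$
4. Output $y(t)^H$ for each solution $t\in\mathbb C^j$ of
$$y(t)\omega_0\ne0,\qquad y(t)v_i(t)=0\ \ (i\le j),\qquad y(t)^Hy(t)\in\mathcal S,\tag{3}$$
discarding repeated directions.

**Proof of Theorem 2.** By (C3), every output is a multiple of some $a_k$. Then (3) forces $t=t^{(k)}$, where $t_i^{(k)}=a_k^H\omega_i/a_k^H\omega_0$. So (3) has at most $K$ solutions, all with rational real and imaginary parts.

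The system has at most $2r$ real unknowns and $O(N^2+r)$ conditions of degree at most $4K$. Expanding it and applying Fact 1 finds all its solutions in time $K^{O(r)}\ell^{O(1)}$, which is the claimed bound.

Now fix $a_k\notin U_*$. If $a_k^H\omega_0\ne0$, then $v_i(t^{(k)})$ is the projection of $\omega_i$ onto $a_k^\perp$ along $\omega_0$. This tuple is generic outside the zero set of a nonzero polynomial of degree at most $rK$ in $\omega_1,\dots,\omega_r$.

Take $j$ from Lemma 2, and let $\rho=\mathrm{rank}\,M(t^{(k)})\ge1$. Then $\Delta(t^{(k)})$ is a nonzero polynomial of degree at most $2K$ in $E,F$. When it does not vanish, $\Gamma/\Delta$ is a generalized inverse of $M$ at $t^{(k)}$. Thus $\alpha$ and $\phi$ range over the kernel and the left kernel as $\alpha_0,\phi^0$ vary. By Lemma 2, $y(t^{(k)})$ is a nonzero multiple of $a_k^H$ outside the zero set of a quadratic, and then $t^{(k)}$ solves (3).

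By the Schwartz–Zippel lemma and a union bound, all columns outside $U_*$ are found with probability at least $0.99$. Lemma 1 completes the proof. □

## 5. Complete identification

For $h=1$, the lower bound is attained up to the constant in the exponent.

**Theorem 3.** *Assume (C1)–(C4). Then ID(1) can be solved in randomized time $2^{O(\sqrt s)}\ell^{O(1)}$. In particular, it takes polynomial time when $K\le2N+O(\log^2N)$.*

After a random change of coordinates, we keep only the matrix entries indexed by

$$\Lambda=\{(i,j)\in\{1,\dots,N\}^2:\ i\le2,\ \text{or}\ j\le2,\ \text{or}\ (i-2)(j-2)\le s\}.$$

These entries suffice to isolate each true column, and they lead to a polynomial system with few isolated solutions.

### 5.1. The retained entries

The first lemma combines (C1) with the Borel-fixedness argument used for generic initial ideals [21, Section 15.9].

**Lemma 3.** *Let $n\ge2$. Suppose that $\{p_j\}$ and $\{q_j\}$ are families of $2n-1+s$ vectors in $\mathbb C^n$, each of full Kruskal rank, and that the $p_jq_j^T$ are independent. After suitable changes of row and column bases, these matrices remain independent when restricted to the entries $(i,l)$ with $(i-1)(l-1)\le s$.*

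**Proof.** Choose nonzero $\phi$ annihilating $p_1,\dots,p_{n-1}$ and nonzero $\psi$ annihilating $q_{n+1},\dots,q_{2n-1}$. Neither annihilates any other member of its family. For $X=\sum_{j\le2n-1}\alpha_jp_jq_j^T$, the equation $\phi^TX=0$ forces $\alpha_n=\dots=\alpha_{2n-1}=0$. The equation $X\psi=0$ then removes the other coefficients.

Use $\phi$ and $\psi$ as the first coordinate functionals. Within the full span, the matrices with zero first row and column form a space $\mathcal K$ of dimension at most $s$. Regard its elements as $(n-1)\times(n-1)$ matrices.

Consider the closure of the $GL_{n-1}\times GL_{n-1}$ orbit of $\mathcal K$ in the Grassmannian. By the Borel fixed point theorem, it contains a subspace invariant under pairs of upper triangular matrices. Invariance under diagonal matrices makes this subspace a span of matrix units. Triangular invariance makes their index set closed under decreasing either index. As there are at most $s$ indices, each satisfies $il\le s$.

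Restriction to $\{il\le s\}$ is thus injective on this subspace. Injectivity is an open condition, so it also holds somewhere on the orbit. □

The next lemma uses the lattice path description of toric rings of Ferrers shapes; see [22].

**Lemma 4.** *Set $x_1=y_1=1$. Over any algebraically closed field, a system of equations of the form $\sum_{(i,j)\in\Lambda}c_{ij}x_iy_j=0$ has at most $\delta=N^2e^{8\sqrt s}$ isolated solutions.*

**Proof.** The map $(x,y)\mapsto(x_iy_j)_\Lambda$ identifies affine space with an open subset of a projective variety $V$ of dimension $\nu=2N-2$. The equations are hyperplane sections of $V$. By Bézout's inequality, it suffices to show that $\deg V\le\delta$.

In a product of the monomials $x_iy_j$, replace indices $(i,j),(i',j')$ with $i<i'$ and $j<j'$ by $(i,j'),(i',j)$. This stays in $\Lambda$, preserves the product, and decreases $\sum ij$. Eventually all the indices lie on a path in $\Lambda$ from $(N,1)$ to $(1,N)$, with steps $(-1,0)$ and $(0,1)$. Each path has $\nu+1$ cells, so it contributes at most $\binom{t+\nu}{\nu}$ to the Hilbert function in degree $t$. Hence $\deg V$ is at most the number of paths.

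A path is the rim of a Young diagram in $\Lambda$. The diagram is determined by the arm and leg lengths of its diagonal cells. The first arm is fixed, and the second has at most $N$ possibilities.

Adding one to each remaining arm length gives distinct positive integers $b_1>b_2>\cdots$. There are at most $\sqrt s$ of them, and $b_i\le s/i$. Thus $\sum_i\sqrt{b_i}\le2s^{3/4}$. With $\theta=s^{-1/4}$, the number of such sets is at most

$$e^{2\theta s^{3/4}}\prod_{b\ge1}\left(1+e^{-\theta\sqrt b}\right)\le\exp\left(2\sqrt s+\int_0^\infty e^{-\theta\sqrt b}\,db\right)=e^{4\sqrt s}.$$

The legs obey the same bound. □

### 5.2. The algorithm

**Algorithm 2.** Complete identification.

1. Draw $N\times N$ matrices $F,G$ with entries uniform in $\{1,\dots,800K^2\}$.
2. Draw a prime $p\equiv3\pmod4$ with $\ell^C$ bits, where $C$ is a large constant. Work in $\mathbb F=\mathbb Z[\sqrt{-1}]/(p)$.
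3. Draw $2N-2$ uniform linear forms on $\mathbb F^\Lambda$ that vanish on the restrictions of all $FR_mG^T$. Substitute $x_iy_j$, with $x_1=y_1=1$, to obtain polynomials $f_1,\dots,f_{2N-2}$.
4. Find their common zeros over $\mathbb F$ at which the Jacobian determinant $g$ is nonzero.
5. Apply rational reconstruction to the real and imaginary parts of each $x$. Output $a=F^{-1}x$ if $aa^H\in\mathcal S$.

**Proof of Theorem 3.** By (C3), only true columns are output. Put $x^k=Fa_k$ and $y^k=Ga_k^*$. For fixed $k$, consider the $K-1$ vectors

$$\Big((x_1^kx_i^j-x_i^kx_1^j)(y_1^ky_l^j-y_l^ky_1^j)\Big)_{(i,l)\in\Lambda,\ i,l\ge2},\qquad j\ne k.\tag{4}$$

They are independent for some $F,G$. Indeed, make $x^k$ and $y^k$ the first unit vector, and apply Lemma 3 in the quotients by $a_k$ and $a_k^*$. Its hypotheses follow from (C1) and (C4).

Some maximal minor of (4) is therefore a nonzero polynomial of degree at most $4K$ in $F,G$. With probability at least $0.99$, these $K$ minors, all $x_1^k$ and $y_1^k$, and $\det F\det G$ are nonzero.

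These numbers have $\ell^{O(1)}$ bits. So do the entries of $\Psi$, by Cramer's rule, and a nonzero maximal minor of $\Psi$. Outside a set of $\ell^{O(1)}$ primes, all these quantities can be reduced modulo $p$, and the nonzero ones stay nonzero. Step 2 avoids that set with probability at least $0.99$. The reduced data then span the same space as the matrices $x^j(y^j)^T$.

Normalize $x=x^k$ and $y=y^k$ so that $x_1=y_1=1$. We claim that the forms available in step 3 together have Jacobian rank $2N-2$ at $(x,y)$. A vector in the kernel of that Jacobian gives

$$uy^T+xv^T=\sum_j\alpha_jx^j(y^j)^T\quad\text{on }\Lambda,\qquad u_1=v_1=0.$$

Apply the map $X\mapsto(X_{il}-x_iX_{1l}-y_lX_{i1}+x_iy_lX_{11})$, which uses only entries in $\Lambda$. It kills the left side and the $k$th term, and sends the other terms to (4). Hence $\alpha_j=0$ for $j\ne k$. The $(1,1)$ entry gives $\alpha_k=0$, and the first row and column give $u=v=0$. This proves the claim. Consequently, $g$ is nonzero at all $K$ true solutions, except with probability at most $2NK/p^2$.

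On $\{g\ne0\}$, the gradients of the $f_i$ are independent, so the radicality and codimension hypotheses of Fact 2 hold. The degree of each intermediate variety is counted by adding generic affine equations. These also have the form in Lemma 4, so the degree is at most $\delta$. The determinant $g$ has a circuit of polynomial size. Step 4 therefore takes time $2^{O(\sqrt s)}\ell^{O(1)}$, and repetition makes its error probability small.

Finally, the coordinates of $x^k/x_1^k$ have $\ell^{O(1)}$ bits. For large enough $C$, step 5 recovers every column. □

## 6. Conclusion

For exact data satisfying (C1)–(C4), and under rETH, polynomial-time complete identification extends beyond $2N-2$ by order $\log^2N$ sources and no further. If fewer than $h$ columns may be missed, the exponent is $\min\{\sqrt s,s/h\}$, up to a factor $\log^2K$, in the regimes of Corollary 1(a).

These are worst-case statements. We do not claim that the hard mixtures are well conditioned, or that the algorithms tolerate noise. It remains open whether the factor $\log^2K$ can be reduced, and whether finding even one column is hard under (C1)–(C4) when $K=N^{1+\epsilon}$.

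## Appendix A. Proof of Theorem 1

### A.1. A small subspace that hides the solution

Take unit coordinate vectors $e_1,\dots,e_n,f_1,\dots,f_h$. List the following $T=\binom n2-1+(n-1)h$ pairs as $(u_r,v_r)$, $r=1,\dots,T$:

- $(e_i,e_j)$ for $2\le i<j\le n$;
- $(e_1,\,w_2e_j-w_je_2)$ for $3\le j\le n$;
- $(e_j,f_i)$ for $2\le j\le n$ and $1\le i\le h$.

Define

$$H_i=\sum_{j=1}^ne_je_j^T-\frac{w_1}{w_2}\,e_1\circ e_2+e_1\circ f_i+f_if_i^T,\qquad b_i=\sum_{j=1}^nx_je_j+f_i.$$

The $b_i$ will be the hidden columns. The matrices $u_r\circ v_r$ and $H_i$ are independent and do not depend on $x$. Call their span $\mathcal Z$. Since $w^Tx=0$ and $x_1=1$,

$$b_ib_i^T=H_i+\sum_r\eta_{ir}\,u_r\circ v_r,\qquad|\eta_{ir}|\le1.\tag{5}$$

The nonzero coefficients in the three families are of the forms $x_jx_{j'}$, $x_j/w_2$ and $x_j$, respectively. Every $X\in\mathcal Z$ satisfies

$$\begin{gathered}f_i^TXf_{i'}=0\ \ (i\ne i'),\qquad e_1^TXf_i=f_i^TXf_i,\\ e_j^TXe_j=\sum_if_i^TXf_i,\qquad\sum_jw_j\,e_1^TXe_j=0.\end{gathered}\tag{6}$$

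**Lemma 5.** *If $qq^T\in\mathcal Z$, then $q$ is a multiple of some $b_i$. If $b_i\circ q\in\mathcal Z$, then $q$ is a multiple of $b_i$.*

**Proof.** In both cases $q$ lies in the span of the $e_j$ and $f_i$. In the first case, (6) allows at most one nonzero $f$-coordinate. If there is none, then $q=0$. Otherwise scale that coordinate to 1. By (6), the $e$-coordinates form a sign vector that starts with 1 and is orthogonal to $w$, so they equal $x$.

In the second case, subtract a multiple of $b_i$ so that $f_i^Tq=0$. The first condition in (6) removes the other $f$-coordinates. The third then gives $x_je_j^Tq=0$ for all $j$. □

Add unit coordinate vectors $g_1,\dots,g_T$, and put $U_r(\zeta)=g_r+u_r\zeta+v_r\zeta^2$. The coefficients of $1,\zeta,\zeta^2,\zeta^3$ in $U_rU_r^T$ are

$$G_{r0}=g_rg_r^T,\quad G_{r1}=g_r\circ u_r,\quad G_{r2}=g_r\circ v_r+u_ru_r^T,\quad G_{r3}=u_r\circ v_r.$$

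For a matrix

$$X'=\sum_{r,k}\beta_{rk}G_{rk}+\sum_it_iH_i,\tag{7}$$

we have

$$X'g_r=\beta_{r0}g_r+\beta_{r1}u_r+\beta_{r2}v_r.\tag{8}$$

The vectors $g_r,u_r,v_r$ are independent. Hence $X'\in\mathcal Z$ whenever all $X'g_r$ vanish, and the matrices $G_{rk},H_i$ are independent.

### A.2. The known columns and the data

Call the $n+h+T$ coordinates introduced so far the *bottom* coordinates. Add $J=N-n-h-T$ *top* coordinates, and set

$$\mu=4T,\qquad d=\mu+J-1,\qquad K=2d-1+h.$$

The assumption on $N$ gives $J\ge\mu+1$. Also $s=6T-2n-h-1$, which lies between 1 and $6n(n+h)$ and is $\Theta(n(n+h))$.

Draw $\theta_1,\dots,\theta_{2d-1}$ independently and uniformly from $\{1,\dots,2^{K+10}K^3\}$. We assume that they are distinct, and account for this in Section A.5. Put

$$P(z)=\prod_j(z-\theta_j),\qquad Q(z)=\prod_{r=1}^T(z+r)^4.$$

Let $\rho_r(\zeta)$ be the Taylor polynomial of degree three of $\sqrt{P(\zeta-r)/P(-r)}$, with $\rho_r(0)=1$. Its coefficients are rational. Hermite interpolation gives a vector polynomial $c(z)$ of degree less than $\mu$ such that

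$$c(\zeta-r)\equiv\rho_r(\zeta)U_r(\zeta)\pmod{\zeta^4},\qquad r=1,\dots,T.$$

Let $a(z)$ have top part $Q(z)(1,z,\dots,z^{J-1})^T$ and bottom part $c(z)$. The columns of $A$ are $a_j=a(\theta_j)$ for $j\le2d-1$, followed by $b_1,\dots,b_h$.

We apply linear functionals on $\mathcal P_{2d}$ to $a(z)a(z)^T$ entrywise. The evaluations at the $\theta_j$ form a basis of

$$\mathcal L=\{L:\ L(P)=L(zP)=0\}.$$

For $0\le k\le3$, let $L_{rk}(F)$ be the coefficient of $\zeta^k$ in $F(\zeta-r)P(-r)/P(\zeta-r)$. These $\mu$ functionals form a basis of those that vanish on the multiples of $Q$. By construction,

$$L_{rk}(aa^T)=G_{rk},\qquad L_{r0}(P)=P(-r),\qquad L_{rk}(P)=0\ \ (k\ge1),\qquad L_{r3}(zP)=0.$$

Thus $L_{r3}\in\mathcal L$, and linear algebra gives rational numbers $\kappa_{rj}$ with $u_r\circ v_r=\sum_{j\le2d-1}\kappa_{rj}a_ja_j^T$. Together with (5), this yields

$$\mathcal S=\Big\{L(aa^T)+\sum_it_iH_i:\ L\in\mathcal L,\ t\in\mathbb C^h\Big\}.\tag{9}$$

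Put $\kappa=\sum_{r,j}|\kappa_{rj}|$. The data are

$$R_j=a_ja_j^T\quad(j\le2d-1),\qquad R_{2d-1+i}=H_i+\kappa\sum_{j\le2d-1}a_ja_j^T\quad(i\le h).$$

By (5), they have the form (1) with nonnegative powers and a unit triangular $\Psi$. This proves (C2). They are computed in polynomial time without knowing $x$. Clearing denominators in the known columns gives a polynomial bound $B$.

### A.3. Independence and condition (C3)

Let $g=\sum_rg_r$ and $\gamma(z)=g^Ta(z)$. Then $\deg\gamma<\mu$ and $\gamma(-r)=1$ for all $r$, so $\gamma$ is coprime to $Q$. Every polynomial $\gamma'$ of degree at most $\mu$ that is coprime to $Q$ satisfies

$$Q\mathcal P_j+\gamma'\mathcal P_k=\mathcal P_{\mu+j}\qquad(j\ge k\ge\mu-1),\tag{10}$$

because $\gamma'\mathcal P_{\mu-1}$ represents every residue modulo $Q$.

Take $X$ as in (9). If $\phi$ is supported on the top coordinates, then for every $\psi$,

$$\phi^TX\psi=L\big((\phi^Ta)(\psi^Ta)\big).\tag{11}$$

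The polynomials $\phi^Ta$ obtained from such $\phi$ fill $Q\mathcal P_{J-1}$.

**Lemma 6.** *Suppose that $\phi^TX\psi=0$ whenever $\phi$ is a top vector and $\psi$ is a top vector or $g$. Then $L=\sum\beta_{rk}L_{rk}$ for some $\beta_{rk}$, and $X$ has the form (7).*

**Proof.** By (10) and (11), $L$ vanishes on $Q(Q\mathcal P_{2J-2}+\gamma\mathcal P_{J-1})=Q\mathcal P_{2d-\mu}$. □

Applying this to $X=0$ gives $\beta=0$ and $t=0$, hence $L=0$. So $\dim\mathcal S=K$, and the $K$ column covariances are independent.

All matrices in $\mathcal S$ are symmetric. To prove (C3), it therefore suffices to show that $X=qq^T\in\mathcal S$, with $0\ne q\in\mathbb C^N$, forces $q$ to be a multiple of a column.

*Case 1: the top part of $q$ is zero.* Lemma 6 applies. The block of $X$ on the coordinates $g_r$ is $\mathrm{Diag}(\beta_{r0})$, so at most one $\beta_{r0}$ is nonzero. Since $0=L(P)=\sum_r\beta_{r0}P(-r)$, all of them vanish. Thus $g_r^Tq=0$ and $Xg_r=0$ for every $r$. Hence $X\in\mathcal Z$, and Lemma 5 applies.

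*Case 2: the top part of $q$ is nonzero.* The top block of $X$ is a Hankel matrix of rank one. So the top part of $q$ is proportional either to $(1,\theta,\dots,\theta^{J-1})^T$ or to the last unit vector. Put $\lambda=z-\theta$ in the first case. In the second, put $\theta=\infty$ and $\lambda=1$.

Top vectors $\phi$ with $\phi^Ta\in Q\lambda\mathcal P_{J-2}$ annihilate $q$. By (10) and (11), $L$ vanishes on

$$Q\lambda(Q\mathcal P_{2J-3}+\gamma\mathcal P_{J-2})=Q\lambda\mathcal P_{2d-\mu-1}.$$

If $\theta$ were a root of $Q$, then $L$ would vanish on all multiples of $Q^2$, and the top block would be zero. Therefore $L=\beta E_\theta+\sum\beta_{rk}L_{rk}$, where $E_\theta$ is evaluation at $\theta$. Here $E_\infty$ extracts the coefficient of $z^{2d}$, and $a(\infty)$ denotes the coefficient of $z^d$ in $a(z)$.

It follows that $X=\beta a(\theta)a(\theta)^T+X'$, with $\beta\ne0$ and $X'$ as in (7). The vector $a(\theta)$ has a nonzero top part, while $X'$ is supported on the bottom block. Hence $\mathrm{rank}\,X=1+\mathrm{rank}\,X'$. So $X'=0$ and $L=\beta E_\theta$. Finally, $L\in\mathcal L$ excludes $\theta=\infty$ and forces $P(\theta)=0$. This proves (C3).

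### A.4. Condition (C4)

Fix a column, and suppose that $X\in\mathcal S$ satisfies $\phi^TX\psi=0$ for all $\phi,\psi$ annihilating that column. We must show that $X$ is a multiple of its covariance.

For the column $b_i$, Lemma 6 applies, and symmetry gives $X=b_i\circ q$ for some $q$. By (8),

$$(g_r^Tq)\,b_i=\beta_{r0}g_r+\beta_{r1}u_r+\beta_{r2}v_r.$$

Among the $e$- and $f$-coordinates, $b_i$ has $n+1\ge4$ nonzero entries, while $u_r$ and $v_r$ together involve at most three. Both sides must therefore vanish. Thus $X\in\mathcal Z$, and Lemma 5 applies.

For the column $a(\theta)$ with $\theta=\theta_j$, put $\lambda=z-\theta$. The polynomials $\phi^Ta$ with $\phi^Ta(\theta)=0$ include $Q\lambda\mathcal P_{J-2}$, which come from top vectors. They also include

$$\gamma-\frac{\gamma(\theta)}{Q(\theta)}Q=\lambda\gamma',$$

where $\gamma'$ has degree less than $\mu$ and is coprime to $Q$. By (10) and (11), $L$ vanishes on

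$$Q\lambda^2(Q\mathcal P_{2J-4}+\gamma'\mathcal P_{J-2})=Q\lambda^2\mathcal P_{2d-\mu-2}.$$

Hence $L(F)=\beta F(\theta)+\beta'F'(\theta)+\sum\beta_{rk}L_{rk}(F)$, and

$$X=\beta a(\theta)a(\theta)^T+\beta'\,a(\theta)\circ a'(\theta)+X',$$

with $X'$ as in (7). Every bottom vector can be given a top part that makes it annihilate $a(\theta)$. The hypothesis on $X$ therefore forces $X'=0$, so all $\beta_{rk}$ vanish. Then $0=L(P)=\beta'P'(\theta)$ gives $\beta'=0$. This proves (C4).

### A.5. Condition (C1)

Fix $N$ columns. Their determinant is a rational function of the $\theta_j$, and we first show that it is not identically zero.

Let $a^0(z)$ be the curve obtained by taking all $\rho_r=1$. Its values span $\mathbb C^N$. Indeed, if $\phi^Ta^0=0$, reduction modulo $Q$ shows that $\phi$ annihilates every $g_r,u_r,v_r$. These vectors span the bottom coordinates. So the bottom part of $\phi$ is zero, and then so is the top part.

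The $b_i$ are independent. We can thus choose the parameters of the selected curve columns, away from the roots of $Q$, so that the vectors $a^0(\theta_j)$ and the selected $b_i$ form a basis.

At least $2d-1-N\ge\mu$ parameters remain. A monic polynomial of any degree at least $\mu$ can have any prescribed residue modulo $Q$. Hence the remaining parameters can be chosen in $\mathbb C$ so that $P\equiv1\pmod Q$. For this choice $a=a^0$, and the determinant is nonzero.

Multiplication by $\prod_rP(-r)^3$ turns each entry of $A$ into a polynomial in the $\theta_j$ of degree at most $3TK+d\le4K^2$. Each determinant then becomes a nonzero polynomial of degree at most $4K^3$. There are at most $2^K$ determinants. By the Schwartz–Zippel lemma, the probability that one of them vanishes, or that two $\theta_j$ coincide, is below $0.01$. This proves (C1) and Theorem 1. □
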